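# What a quasi-reciprocal optical neural network can compute

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scattering Backpropagation trains a nonlinear optical network with two scattering experiments, provided that its linearized response is nearly reciprocal. Since the nonlinearity is what breaks reciprocity, one expects this requirement to cost expressivity. We determine the cost. Let $\delta$ be the total violation, in operator norm, of the two reciprocity relations. If the data are encoded in one quadrature and constant bias beams are allowed, a map can be computed if and only if its Lipschitz constant $L$ satisfies $L-1/L\le\delta$. Amplification therefore costs reciprocity, while nonlinearity costs none. The bound holds for every Hamiltonian, and it is approached by stable networks of linear and self-Kerr resonators with real symmetric couplings. In particular, such networks are universal approximators with arbitrarily small gradient error. If the data fill both quadratures, the largest attainable amplitude of a smooth non-affine function is of order $\sqrt\delta$ when the function is pluriharmonic, and of order $\delta$ otherwise.

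## I. Introduction

A physical neural network is most useful when it can measure its own gradients. Equilibrium Propagation [2] achieves this for systems that minimize an energy, and Hamiltonian Echo Backpropagation [3] for lossless ones. For driven-dissipative optics, Dal Cin, Marquardt and Wanjura introduced Scattering Backpropagation [1]. It relies on *quasi-reciprocity*, a pair of approximate symmetries of the linearized scattering matrix. They bound the violation by $\mathcal O(g)$, where $g$ is the nonlinearity strength. From simulations, they suggest that accurate gradients and nonlinear expressivity can coexist.

Later work has identified settings in which the measured gradient is exact or nearly so. These include weak dissipation [4], a single nonlinear element [5], and general symmetry conditions on the linearized dynamics [6]. They do not determine which input–output maps are compatible with reciprocity. Universality theorems are known for oscillator networks [7], resistive networks [8] and linear optics with data encoded in the parameters [9]. They concern other hardware and involve no such trade-off.

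In this work, we ask which maps a network can compute at a prescribed level of reciprocity. For data in one quadrature we find the exact answer, and for data in both quadratures we find the exact exponents. We are not aware of an earlier result of either kind.

## II. Setup

We use the model of Ref. [1], with every resonator decaying into its port at rate $\kappa=1$. Other losses are treated in Methods. The equations are

$$\dot a=-\tfrac12a-i\nabla\mathcal H(a)-a_{\rm in},\qquad a_{\rm out}=a_{\rm in}+a. \tag{1}$$

Here $a=q+ip\in\mathbb C^N$, $\nabla=\partial_q+i\partial_p$, and $\mathcal H$ is smooth and real. We regard $\mathbb C^N$ as a real space with $\langle a,b\rangle=\operatorname{Re}a^\dagger b$. Transposes and operator norms refer to this inner product.

The data $\mathbf x$ range over a compact convex set $\mathcal D$ with nonempty interior, either in $\mathbb R^n$ (*one quadrature*) or in $\mathbb C^n$ (*two quadratures*). They enter at $n$ ports on top of a constant bias, so that $a_{\rm in}=b+\mathbf x$. The output $\mathbf y\in\mathbb R^m$ is $\operatorname{Im}a_{\rm out}$ at $m$ other ports.

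A *network* is such a system together with a $C^1$ branch of steady states $\bar a(\mathbf x)$ at which the Jacobian $M=-\frac12-i\nabla^2\mathcal H(\bar a)$ is invertible. It *settles* if every $\bar a(\mathbf x)$ is linearly stable and is reached from $a=0$ when the drive is ramped on linearly over some fixed time $t_0>0$. It is a *Kerr network* if

$$\mathcal H=\tfrac12a^\dagger Ja+\tfrac g4\sum_{j\in\mathcal K}|a_j|^4,$$

with $J$ real symmetric, $g>0$, and $\mathcal K$ a subset of the resonators.

The linearized scattering matrix is $S=I+M^{-1}$. The matrices $\sigma_x$ and $\sigma_y$ of Ref. [1] act as $U_xv=v^*$ and $U_yv=-iv^*$. Quasi-reciprocity requires both of

$$\delta_x=\|S^{\mathsf T}-U_xSU_x\|,\qquad \delta_y=\|S^{\mathsf T}-U_ySU_y\|$$

to be small. We call $\delta_x+\delta_y$ the *defect*. The Frobenius angle $\alpha$ of Ref. [1] obeys $2\sin(\alpha/2)\le\delta_y$. The angle itself cannot constrain expressivity, because adding idle resonators sends it to zero.

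These norms control training. The derivative of a cost $C(a_{\rm out})$ along a change $J'$ of the couplings is $\langle iJ'\bar a,(S^{\mathsf T}-I)\nabla C\rangle$. For an infinitesimal error signal, the standard protocol of Ref. [1] measures this expression with $U_ySU_y$ in place of $S^{\mathsf T}$. Hence

$$|\text{gradient error}|\le\delta_y\,\|J'\|\,|\bar a|\,|\nabla C|. \tag{2}$$

The same bound with $\delta_x$ applies to the second protocol of Ref. [1], whose error signal is shifted by a quarter period.

We call $h:\mathcal D\to\mathbb R^m$ *computable with defect $\delta$* if, for every $\varepsilon>0$, some settling Kerr network satisfies $|\mathbf y-h|\le\varepsilon$ and $\delta_x+\delta_y\le\delta+\varepsilon$ throughout $\mathcal D$.

## III. Outline of the results

Proofs are given in Methods and in the Supplementary Information.

**One quadrature (Theorem B.1).** A map $h$ is computable with defect $\delta\ge0$ if and only if

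$$\operatorname{Lip}(h)\le L(\delta):=\frac\delta2+\sqrt{1+\frac{\delta^2}4}. \tag{3}$$

The condition is necessary for every Hamiltonian. At $\delta=0$, the computable maps are exactly the 1-Lipschitz maps, however far from linear they are.

The construction also makes $\delta_y$ arbitrarily small for every $\delta$, while $|\bar a|$ stays bounded. By Eq. (2), *every continuous map* is therefore a uniform limit of outputs of settling Kerr networks on which the error of unmodified Scattering Backpropagation tends to zero.

**Two quadratures (Theorem C.1).** Let $h:\mathbb C^n\to\mathbb R$ be smooth and not affine on $\mathcal D$. Let $\eta_h(\delta)$ be the supremum of the $\eta\ge0$ for which $\eta h$ is computable with defect $\delta$. As $\delta\to0$,

$$\eta_h(\delta)\asymp\begin{cases}\sqrt\delta&\text{if $h$ is pluriharmonic on }\mathcal D,\\ \delta&\text{otherwise.}\end{cases} \tag{4}$$

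Pluriharmonic means that $h$ is the imaginary part of a holomorphic function in the interior of $\mathcal D$. The upper bounds again hold for every Hamiltonian and every $N$. A weak output can be rescaled electronically, but resolving it against shot noise takes a time proportional to $\eta^{-2}$.

**No bias (Methods).** Suppose that a Kerr network with $b=0$ has defect at most $\delta\in(0,4]$ on the segment from $0$ to $\mathbf x$. If $S_0$ is its scattering matrix at zero power, then

$$|a_{\rm out}(\mathbf x)-S_0\mathbf x|\le\frac\delta2|\mathbf x|\left(1+\log_+\frac{64g|\mathbf x|^2}\delta\right). \tag{5}$$

A relative nonlinearity of order one then requires $g|\mathbf x|^2$ to be exponentially large in $1/\delta$, whatever the size of the network.

The obstructions in Eqs. (3)–(5) concern the two symmetries together. They do not bound $\delta_x$ or $\delta_y$ separately.

## IV. General formulation

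### A. Reciprocal networks as isometric embeddings

The matrix $S$ is symplectic. Imposing both symmetries makes it complex-linear, and hence unitary. At zero defect, $\mathbf x\mapsto a_{\rm out}$ therefore preserves the lengths of curves.

For real data this is a mild restriction. Nash's twisting construction [10] completes a strict contraction to a nearly isometric embedding $F$, whose extra components can leave through unread ports. We realize $F$ with input modes $A$, further modes $B$, and

$$\mathcal H=-\tfrac12\,q_B\cdot F(-q_A)+\tfrac12\,p_A\cdot R(p_B), \tag{6}$$

where $R$ is a suitable left inverse of $F$. The first term writes $F(\mathbf x)$ into $B$. The second cancels the reflection at $A$ and restores reciprocity. Biased, far-detuned Kerr resonators then emulate this Hamiltonian.

For complex data, $\mathbf x\mapsto a_{\rm out}$ must also be holomorphic. Holomorphic isometries between flat spaces are affine, by Calabi's rigidity theorem [11]. Equation (4) is a quantitative form of this obstruction with optimal exponents.

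### B. Connection to earlier work

The necessity of Eq. (3) is a version of Caves's principle that gain requires a phase-conjugating response [12]. The main work lies in the converse. Hamiltonians of the form (6), in which half of the quadratures evolve autonomously, occur in the quantum-mechanics-free subsystems of Tsang and Caves [13]. The first term alone is a nonlinear amplifier of the type studied in Ref. [14]. The exact $U_y$ symmetry of Eq. (6) is an instance of the conditions in Ref. [6]. Our emulation adapts the idea of perturbative gadgets [15] and Cybenko's duality argument [16].

## V. Case studies

### A. Three modes with exact reciprocity

Take $|\mathbf x|\le3$, $F(s)=(\cos s,\sin s)^{\mathsf T}$, and $R$ equal to the polar angle near the corresponding arc. Equation (6) has a stable steady state with

$$a_{\rm out}=(0,\,i\cos\mathbf x,\,i\sin\mathbf x),\qquad S=\begin{pmatrix}0&iF'^{\mathsf T}\\ iF'&-FF^{\mathsf T}\end{pmatrix}.$$

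For every input, $S$ is a symmetric unitary $3\times3$ matrix. Both protocols of Ref. [1] are exact, although the output is strongly nonlinear.

### B. XOR

Define the contrast $\Xi=\mathbf y(1,0)+\mathbf y(0,1)-\mathbf y(0,0)-\mathbf y(1,1)$. The distance from $\mathbf x$ to $\{(0,0),(1,1)\}$ is 1-Lipschitz and equals XOR on the corners of the square. With one bit per port, $\Xi=2$ is therefore approached at vanishing defect.

Without bias, Eq. (5) gives $|\Xi|\le2\delta\,[1+\log_+(128g/\delta)]$.

Finally, let the bits share a port as $x_1+ix_2$, and let $\mathcal D$ be the disc of radius $\sqrt2$ about the center of the square. Proposition C.1 gives $|\Xi|\le15\sqrt\delta$ for $\delta\le1$. This order is attained, because $x_1+x_2-2x_1x_2$ is harmonic.

## VI. Experimental requirements

Our networks need only linear resonators, self-Kerr resonators with a common $g$, real couplings, and constant drives on the Kerr resonators. They operate far outside the perturbative regime of Ref. [1], with Kerr shifts much larger than the linewidth.

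Large internal rates cannot be avoided. Every Kerr network obeys (Methods)

$$g\max_{j\in\mathcal K}|\bar a_j|^2\le\tfrac12\|M\|^2(\delta_x+\delta_y). \tag{7}$$

In particular, a network with an excited Kerr resonator can reach zero defect only as a limit. Our constructions are existence results. We do not bound the number of resonators, and we do not show that training finds these networks.

## VII. Conclusion

Accurate physical gradients and nonlinear expressivity can coexist, as Ref. [1] suggested. With bias beams and data in one quadrature, quasi-reciprocity restricts only the gain, through the exact law (3). Filling the second quadrature forces a quasi-reciprocal network to be nearly affine. Removing the bias has the same effect on a Kerr network, unless the power is exponentially large. Neither limitation can be overcome by adding resonators.

## VIII. Methods

### A. Defect and gain

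Put $K=\nabla^2\mathcal H(\bar a)$ and $M_\pm=\pm\frac12-iK$, so that $S=M_+M_-^{-1}$. Since $i^{\mathsf T}=-i$, both signs give $M_\pm^{\mathsf T}iM_\pm=\frac i4+KiK$. Thus

$$S^{\mathsf T}iS=i,\qquad S^{-\mathsf T}=-iSi. \tag{8}$$

In particular, the singular values of $S$ come in reciprocal pairs. The antilinear part of $S$ is $Q=\frac12(S+iSi)=\frac12(S-S^{-\mathsf T})$. A singular value decomposition gives $2\|Q\|=\|S\|-\|S\|^{-1}$. Moreover, $U_xSU_x-U_ySU_y=2U_xQU_x$. Hence

$$\|S\|-\|S\|^{-1}=2\|Q\|\le\delta_x+\delta_y,\qquad\text{with equality if }\delta_y=0. \tag{9}$$

Let $k$ be the norm of the antilinear part of $K$, and let $M_0$ be the complex-linear part of $M$. Then $\langle v,M_0v\rangle=-\frac12|v|^2$ and $\|M-M_0\|=k$. For $k\le\frac14$ it follows that $\|M_0^{-1}\|\le2$ and $\|M^{-1}\|\le4$, so

$$\|Q\|\le\|M^{-1}-M_0^{-1}\|\le8k. \tag{10}$$

Conversely, $\tilde M=-iMi$ satisfies $\tilde M-M=2MQ\tilde M$, so $k\le\|M\|^2\|Q\|$ always holds. For a Kerr network, $k=g\max_{j\in\mathcal K}|\bar a_j|^2$. This proves Eq. (7).

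### B. Separable Hamiltonians

Call $\mathcal H$ *separable* if $\mathcal H=\mathcal H_1(q)+\mathcal H_2(p)$. In quadratures,

$$M=\begin{pmatrix}-\frac12&\mathcal H_2''\\-\mathcal H_1''&-\frac12\end{pmatrix},\qquad U_y(q,p)=(-p,-q).$$

Thus $U_yMU_y=M^{\mathsf T}$, and at every steady state

$$\delta_y=0,\qquad k=\tfrac12\|\mathcal H_1''-\mathcal H_2''\|. \tag{11}$$

### C. Networks without bias

A Kerr Hamiltonian is invariant under a global phase. This gives $\langle a,i\nabla\mathcal H\rangle=0$, and hence $|\bar a|\le2|a_{\rm in}|$. Differentiating the steady-state equation in the phase gives $S(ia_{\rm in})=ia_{\rm out}$, that is, $a_{\rm out}=(S-2Q)a_{\rm in}$. For $b=0$ we obtain

$$\frac{d}{dr}\frac{a_{\rm out}(r\mathbf x)}r=\frac{2Q\mathbf x}r,$$

with $Q$ evaluated at $r\mathbf x$. There $k\le4gr^2|\mathbf x|^2$. Equations (9) and (10), together with $\delta\le4$, imply $2\|Q\|\le\min(\delta,64gr^2|\mathbf x|^2)$. Integration over $0<r\le1$ yields Eq. (5).

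### D. Unequal and intrinsic losses

For external rates $\kappa_j>0$ and intrinsic rates $\kappa_j'$, treat each loss channel as a further port. Write the real port-coupling matrix as $O\sqrt{\kappa+\kappa'}$, with $O^{\mathsf T}O=I$. The full scattering matrix is $O\hat SO^{\mathsf T}+I-OO^{\mathsf T}$, where

$$\hat S=I+\sqrt{\kappa+\kappa'}\,M^{-1}\sqrt{\kappa+\kappa'}.$$

Rescaling $K$ shows that $\hat S$ satisfies Eq. (8). Its defect is at most $\max_j(1+\kappa_j'/\kappa_j)$ times that of the measured matrix $I+\sqrt\kappa M^{-1}\sqrt\kappa$. The upper bounds in Eqs. (3) and (4) therefore persist, with $\delta$ multiplied by this factor.

# Supplementary Information

## A. Emulation by Kerr resonators

For $d>0$, let $V_d(\zeta)=\frac d2|\zeta|^2+\frac14|\zeta|^4$ on $\mathbb C$. Its Legendre transform $\psi_d(z)=\sup_\zeta[\langle z,\zeta\rangle-V_d(\zeta)]$ is smooth and radial, and $\nabla\psi_d=(\nabla V_d)^{-1}$.

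**Lemma A.1.** On any ball, and up to additive constants, every separable Hamiltonian is a $C^2$ limit of finite sums

$$\mathcal H_{\rm eff}(a)=\tfrac12a^\dagger Ja-\sum_j\psi_{d_j}(w_j\cdot a+\gamma_j), \tag{S1}$$

with $J$ real symmetric, $w_j$ real vectors, $d_j>0$ and $\gamma_j\in\mathbb C$.

*Proof.* We first show that the convex cone generated by $\pm1$, $\pm|z|^2$ and all functions $-\psi_d(z+\gamma)$ is dense in the real space $C^\infty(\mathbb C)$.

Otherwise, the Hahn–Banach theorem gives a nonzero compactly supported distribution $\mu$ that annihilates $1$ and $|z|^2$ and satisfies $\mu*\psi_d\ge0$ for all $d$. Convolution with a narrow nonnegative radial mollifier preserves these properties, so we may take $\mu$ smooth. As $d\downarrow0$, $\psi_d$ increases to $\psi_0=\frac34|z|^{4/3}$. Hence $\mu*\psi_0\ge0$.

The function $\Phi=\psi_0*e^{-|z|^2}$ is smooth and radial, so $\Phi(z)=c_0+c_1|z|^2+\mathcal O(|z|^4)$ near zero. As $\rho\to\infty$,

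$$\int(\mu*\psi_0)(z)\,e^{-|z|^2/\rho^2}d^2z=\rho^{10/3}\int\mu(z)\,\Phi(z/\rho)\,d^2z=\mathcal O(\rho^{-2/3}).$$

Monotone convergence gives $\mu*\psi_0=0$. Away from the origin, the Fourier transform of $\psi_0$ is a nonzero multiple of $|\xi|^{-10/3}$. Thus $\mu=0$, a contradiction.

Now approximate $\mathcal H_1$ and $\mathcal H_2$ by polynomials. These are linear combinations of powers of $\operatorname{Re}(w\cdot a)$ and of $\operatorname{Im}(w\cdot a)$, with $w$ real. Apply the density statement to each term, with $z=w\cdot a$. The terms $|w\cdot a|^2$ contribute to $J$. Positive weights are absorbed by the identity $\lambda^{4/3}\psi_d(z)=\psi_{\lambda^{2/3}d}(\lambda z)$. ∎

**Theorem A.1 (Emulation).** Consider a network with separable Hamiltonian and $b=0$. Suppose that each $\bar a(\mathbf x)$ is linearly stable and attracts the solution with $a(0)=0$ and constant input $\mathbf x$. For every $\varepsilon>0$, there is a settling Kerr network whose steady state and scattering matrix are within $\varepsilon$ of $(\bar a,0)$ and $S\oplus I$, uniformly on $\mathcal D$. The original modes are linear and unbiased in this network.

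In particular, the outputs and both $\delta_x$ and $\delta_y$ converge to those of the original network.

*Proof.* **Step 1: reduction.** By compactness of $\mathcal D$, the steady states have trapping ellipsoids of uniform size, given by quadratic Lyapunov functions. All the solutions enter them by a common time and stay in a common ball. These properties survive a $C^1$-small change of the vector field on a slightly larger ball, and a small change of $a(0)$. By Lemma A.1 and the implicit function theorem, we may therefore assume $\mathcal H=\mathcal H_{\rm eff}$.

Let $W$ have rows $w_j$, and put $V(\zeta)=\sum_jV_{d_j}(\zeta_j)$ and $\psi(z)=\sum_j\psi_{d_j}(z_j)$. With the ramp $\vartheta(t)=\min(t/t_0,1)$, define

$$z=Wa+\vartheta\gamma,\qquad X=-\tfrac12a-iJa+iW^{\mathsf T}\nabla\psi(z)-\vartheta\mathbf x.$$

The solution $a_{\rm eff}$ of $\dot a=X$ starting from zero has $a_{\rm eff}(t_0)=\mathcal O(t_0)$. Fix $t_0$ so small that $a_{\rm eff}(t)\to\bar a(\mathbf x)$ uniformly on $\mathcal D$. From now on, all constants are independent of $\mathbf x$ and of the large parameter $\Lambda$.

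**Step 2: the network.** For each term of the sum in Eq. (S1), add a Kerr resonator $c_j$. Give it $g=\Lambda^2$, detuning $\Lambda d_j$, couplings $-\sqrt\Lambda\,w_j$ to the modes $a$, and bias $-i\sqrt\Lambda\,\gamma_j$. Put

$$\zeta=\sqrt\Lambda\,c,\qquad r=\nabla V(\zeta)-z,\qquad e=\zeta-\nabla\psi(z).$$

Equation (1), with the ramped drive, becomes exactly

$$\dot a=X+iW^{\mathsf T}e,\qquad\dot\zeta=-\tfrac12\zeta-i\Lambda r. \tag{S2}$$

The steady-state equations are $X+iW^{\mathsf T}e=0$ and $r=i\zeta/(2\Lambda)$. They are smooth in $1/\Lambda$. At $1/\Lambda=0$, the second gives $\zeta=\nabla\psi(z)$, and the first reduces to $X=0$, whose Jacobian is invertible. We obtain steady states $(a_*,\zeta_*)$ that are smooth in $1/\Lambda$, in $\gamma$, and in the inputs of the original modes.

A probe $\delta c_{\rm in}$ changes $\gamma$ by $i\,\delta c_{\rm in}/\sqrt\Lambda$, and $\delta c=\delta\zeta/\sqrt\Lambda$. The steady state and scattering matrix therefore differ from $(\bar a,0)$ and $S\oplus I$ by $\mathcal O(\Lambda^{-1/2})$.

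**Step 3: finite times.** Let $E=V(\zeta)+\psi(z)-\langle\zeta,z\rangle$. On bounded sets, strong convexity gives

$$E\asymp|e|^2\asymp|r|^2\asymp\langle r,e\rangle,\qquad e=\nabla^2\psi(z)\,r+\mathcal O(|r|^2).$$

We have $\dot E=\langle r,\dot\zeta\rangle-\langle e,\dot z\rangle$. The terms $\langle r,i\Lambda r\rangle$ and $\langle W^{\mathsf T}e,iW^{\mathsf T}e\rangle$ vanish. With

$$v=WX+\dot\vartheta\gamma,\qquad \ell=\tfrac12\nabla\psi(z)+\nabla^2\psi(z)\,v,$$

we are left with

$$\dot E=-\tfrac12\langle r,e\rangle-\langle r,\ell\rangle+\mathcal O(|r|^2|v|). \tag{S3}$$

Fix $T$, and work on $[0,T]$ up to the first time at which $|e|$ or $|a-a_{\rm eff}|$ reaches $1$. There $\zeta$ and $\dot a$ are bounded, so $\ell$ is bounded and has bounded total variation. Since $r=i(\dot\zeta+\zeta/2)/\Lambda$, integration by parts gives $\int_0^t\langle r,\ell\rangle=\mathcal O(1/\Lambda)$.

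As $E(0)=0$, Grönwall's inequality gives $E=\mathcal O(1/\Lambda)$. A second application gives $|a-a_{\rm eff}|=\mathcal O(\Lambda^{-1/2})$. For large $\Lambda$ the stopping time is not reached, so these estimates hold on all of $[0,T]$.

**Step 4: a basin independent of $\Lambda$.** Let $t\ge t_0$. Replace $\gamma$ by $\gamma+i\zeta_*/(2\Lambda)$ in the definitions of $z,r,e,X,E$ and $v$. Then $r$, $e$ and $X$ vanish at the steady state. The first equation of (S2) keeps its form, and the second becomes

$$\dot\zeta=-\tfrac12(\zeta-\zeta_*)-i\Lambda r.$$

Equation (S3) now holds with $\ell=\frac12(\nabla\psi(z)-\zeta_*)+\nabla^2\psi(z)\,v$.

Put $\varrho=|a-a_*|+|e|$, which is comparable to the distance from $(a_*,\zeta_*)$. The quantities $v$, $\ell$, $\dot\ell$ and $\zeta-\zeta_*$ are all $\mathcal O(\varrho)$. The corrected energy

$$\tilde E=E+\Lambda^{-1}\langle i(\zeta-\zeta_*),\ell\rangle$$

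therefore satisfies

$$\dot{\tilde E}=-\tfrac12\langle r,e\rangle+\mathcal O(\varrho^3+\varrho^2/\Lambda).$$

The Jacobian of $X$ at $a_*$ is uniformly stable. Hence there is a uniformly positive and bounded quadratic form $Y(a-a_*)$ with $\dot Y\le-|a-a_*|^2+\mathcal O(|e|^2)$ near $a_*$.

For a large fixed constant $c_2$, the function $\mathcal L=Y+c_2\tilde E$ satisfies $\mathcal L\asymp\varrho^2$ and $\dot{\mathcal L}\le-c_3\varrho^2$ with $c_3>0$, whenever $\varrho$ and $1/\Lambda$ are below fixed thresholds. This proves exponential, and hence linear, stability. It also gives a basin in the variables $(a,\zeta)$ whose size is independent of $\Lambda$. By Step 3, the solution enters this basin if we take first $T$ and then $\Lambda$ large. ∎

## B. Data in one quadrature

**Lemma B.1 (Nash's twist [10]).** Let $h:\mathcal D\to\mathbb R^m$ be $L$-Lipschitz, with $L>0$, and let $\varepsilon>0$. There is a smooth map $F(s)=(\lambda s,G(s))$ on $\mathbb R^n$, with $\lambda>0$, such that:

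1. $G$ and all its derivatives are bounded;
2. the singular values of $F'$ lie in $[L,L+\varepsilon]$;
3. $|F-(0,h,0)|\le\varepsilon$ on $\mathcal D$.

*Proof.* Compose $h$ with the nearest-point projection onto $\mathcal D$, mollify, and multiply by a number slightly below $1$. This gives an approximation $h_1$, bounded together with all its derivatives, with $\sup\|h_1'\|<L$. For small $\lambda$, the matrices

$$\Gamma(s)=(L^2-\lambda^2)I-h_1'^{\mathsf T}h_1'$$

lie in a compact set of positive definite matrices.

Choose a basis of the symmetric matrices consisting of matrices $uu^{\mathsf T}$. Its positive combinations form an open cone, whose images under congruence cover all positive definite matrices. A finite subcover and a smooth partition of unity by squares give

$$\Gamma(s)=\sum_j\rho_j(s)^2u_ju_j^{\mathsf T},$$

with constant vectors $u_j$ and functions $\rho_j$ that are bounded with all their derivatives. Let $G$ consist of $h_1$ and the pairs $\omega^{-1}\rho_j(s)\big(\cos(\omega u_j\cdot s),\sin(\omega u_j\cdot s)\big)$. Then

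$$F'^{\mathsf T}F'=L^2I+\omega^{-2}\sum_j\nabla\rho_j\nabla\rho_j^{\mathsf T}.$$

Take $\lambda$ small and then $\omega$ large. ∎

**Proposition B.1.** Let $F$ be as in Lemma B.1, with $L\ge1$. For a suitable smooth $R$, the Hamiltonian (6) satisfies the hypotheses of Theorem A.1, with $\bar a=(-\mathbf x,iF(\mathbf x))$ and $\|S\|=\|F'(\mathbf x)\|$.

*Proof.* Write $p_B=(\lambda\tau,G(\tau)+e)$, which defines global coordinates $(\tau,e)$. Set

$$R=\tau+\chi\big(\Theta(\tau)e\big),\qquad\Theta=(F'^{\mathsf T}F')^{-1}G'^{\mathsf T},\qquad\chi(v)=\frac v{\sqrt{1+|v|^2/r_0^2}},$$

where $r_0>0$ will be small. Then $R\circ F={\rm id}$. On the image of $F$, the derivative $R'$ equals the pseudoinverse $(F'^{\mathsf T}F')^{-1}F'^{\mathsf T}$. Indeed, the two agree on the range of $F'$ and on all vectors $(0,e)$, and these span the space.

With $s=-q_A$, Eq. (1) reads

$$\begin{aligned}2\dot s&=2\mathbf x-s-\tau-\chi,\qquad 2\dot\tau=s-\tau,\\ 2\dot e&=-e+G(s)-G(\tau)-G'(\tau)(s-\tau),\end{aligned} \tag{S4}$$

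together with

$$2\frac d{dt}\begin{pmatrix}p_A\\q_B\end{pmatrix}=(Z^{\mathsf T}-I)\begin{pmatrix}p_A\\q_B\end{pmatrix},\qquad Z=\begin{pmatrix}0&R'(p_B)\\-F'(s)&0\end{pmatrix}.$$

Starting from $a=0$, the quadratures $p_A$ and $q_B$ remain zero. Put $w=(s-\mathbf x,\tau-\mathbf x)$. Equation (S4) gives

$$\tfrac d{dt}|w|^2\le-|w|^2+|w||\chi|,\qquad 2\dot e=-e+\mathcal O(|w|^2).$$

Since $|\chi(v)|\le\min(r_0,|v|)$, the number $w_\infty=\limsup|w|$ obeys $w_\infty\le\min(r_0,c\,w_\infty^2)$, with $c>0$ independent of $r_0$. For $r_0<1/c$ this forces $w_\infty=0$, and then $e\to0$. The solution thus converges to $\bar a$.

At $\bar a$, the Jacobian is $\frac12(Z-I)$ on $(q_A,p_B)$ and its transpose on $(p_A,q_B)$. In singular bases of $F'$, the matrix $Z$ is an orthogonal sum of a zero block and blocks

$$Z_\sigma=\begin{pmatrix}0&1/\sigma\\-\sigma&0\end{pmatrix},\qquad Z_\sigma^2=-I,$$

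one for each singular value $\sigma\ge1$. All eigenvalues of $M$ therefore have real part $-\frac12$. On the zero block $S=-I$, and on the others $S=I+2(Z_\sigma-I)^{-1}=-Z_\sigma$. Hence $\|S\|=\|F'\|$. ∎

**Theorem B.1 (Exact trade-off).** Let $\mathcal D\subset\mathbb R^n$ and $\delta\ge0$. A map $h$ is computable with defect $\delta$ if and only if $\operatorname{Lip}(h)\le L(\delta)$. Necessity holds even if arbitrary networks are allowed. The approximating Kerr networks can be chosen with $\delta_y\le\varepsilon$ and $|\bar a|\le|\mathbf x|+|h(\mathbf x)|+\varepsilon$.

*Proof.* The number $L(\delta)$ is the positive root of $L-1/L=\delta$. If the defect is at most $\delta+\varepsilon$, Eq. (9) gives $\|\mathbf y'\|\le\|S\|\le L(\delta+\varepsilon)$. Since $\mathcal D$ is convex, this bounds the Lipschitz constant of $\mathbf y$. Letting $\varepsilon\to0$ proves necessity.

Conversely, apply Lemma B.1 with $L=L(\delta)$, and then Proposition B.1. The resulting network has $a_{\rm out}=(0,iF(\mathbf x))$, so $m$ of its ports approximate $h$. By Eqs. (9) and (11), it has $\delta_y=0$ and

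$$\delta_x\le L+\varepsilon-(L+\varepsilon)^{-1}\le\delta+2\varepsilon.$$

Apply Theorem A.1 and rescale $\varepsilon$. ∎

## C. Data in two quadratures

We use the following properties of the Cauchy transform $\mathcal C$ [17, Ch. 4]. If $u$ is bounded and supported in the closed unit disc, then $\mathcal Cu$ is continuous, and

$$\bar\partial\,\mathcal Cu=u,\qquad\|\partial\,\mathcal Cu\|_{L^2(\mathbb C)}=\|u\|_{L^2},\qquad|\mathcal Cu|\le2\sup|u|.$$

The last bound follows by integrating the modulus of the kernel $1/(\pi\zeta)$. All three hold for vector-valued $u$ with the same constants.

**Proposition C.1 (Rigidity).** Suppose that a network has defect at most $\delta\le1$ on the complex disc $\{\mathbf x+\zeta v:|\zeta|\le2\}\subset\mathcal D$. Then

$$|\mathbf y(\mathbf x+v)+\mathbf y(\mathbf x-v)-2\mathbf y(\mathbf x)|\le10\sqrt\delta\,|v|, \tag{S5}$$

$$\Big|\mathbf y(\mathbf x)-\frac1{2\pi}\int_0^{2\pi}\mathbf y(\mathbf x+e^{it}v)\,dt\Big|\le4\delta\,|v|. \tag{S6}$$

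*Proof.* On the unit disc, put $f(\zeta)=a_{\rm out}(\mathbf x+2\zeta v)/(2|v|)$, and let $\nu=\delta/2$. With $\hat v=v/|v|$, we have $\bar\partial f=Q\hat v$ and $\partial f=(S-Q)\hat v$. Equations (8) and (9) give

$$|\partial f|^2-|\bar\partial f|^2=\langle iS\hat v,Si\hat v\rangle=1,\qquad|\bar\partial f|\le\nu.$$

Extend $\bar\partial f$ by zero. The map $\phi=f-\mathcal C\bar\partial f=\sum_j\phi_j\zeta^j$ is holomorphic in the disc, with $|f-\phi|\le\delta$ and $\|\phi'-\partial f\|_{L^2}\le\nu\sqrt\pi$. The mean value property of $\phi$ on $|\zeta|=\frac12$ gives Eq. (S6).

The mean of $|\phi'|^2$ over the disc of radius $r$ is $\mathcal A(r)=\sum_{j\ge1}j|\phi_j|^2r^{2j-2}$. The triangle inequality in $L^2$ gives

$$\mathcal A(1)\le\big(\sqrt{1+\nu^2}+\nu\big)^2\le1+2\nu+4\nu^2,\qquad\mathcal A(\tfrac12)\ge(1-2\nu)^2.$$

Subtracting yields $\frac34\sum_{j\ge2}j|\phi_j|^2\le6\nu$, so this sum is at most $4\delta$. By the Cauchy–Schwarz inequality,

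$$|\phi(\tfrac12)+\phi(-\tfrac12)-2\phi(0)|\le2\sqrt{4\delta}\,\Big(\sum_{j=2,4,\dots}\frac{4^{-j}}j\Big)^{1/2}\le\sqrt\delta.$$

Replacing $\phi$ by $f$ adds at most $4\delta\le4\sqrt\delta$. Multiplying by $2|v|$ proves Eq. (S5). ∎

**Theorem C.1 (Exact exponents).** Let $\mathcal D\subset\mathbb C^n$, and let $h:\mathbb C^n\to\mathbb R$ be smooth and not affine on $\mathcal D$. Then Eq. (4) holds, with constants depending only on $h$ and $\mathcal D$.

*Proof.* **Upper bounds.** Since $h$ is not affine, it has a nonzero second difference on some small complex disc inside $\mathcal D$. Apply Eq. (S5) to networks approximating $\eta h$, and let $\varepsilon\to0$. This gives $\eta=\mathcal O(\sqrt\delta)$. If $h$ is not pluriharmonic, it violates the mean value property on some such disc, and Eq. (S6) gives $\eta=\mathcal O(\delta)$.

**Lower bounds.** Identify the data space $\mathbb C^n$ with $\mathbb R^{2n}$, and write $\mathsf j$ for multiplication by $i$ on it. If $h$ is pluriharmonic, choose a smooth $\tilde h$ with $\mathsf j\nabla\tilde h=\nabla h$ on $\mathcal D$. These are the Cauchy–Riemann equations for $\tilde h+ih$, and integration along rays from an interior point solves them. Otherwise, put $\tilde h=0$. Cut off both functions outside a neighborhood of $\mathcal D$.

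Take $2n$ modes $A$, coupled by $J_0=\frac12\begin{pmatrix}0&I\\I&0\end{pmatrix}$, and inject $\mathbf x$ into the first $n$. On their own they have the steady state $(-\mathbf x,i\mathbf x)$, for which $-q_A=-\mathsf jp_A=\mathbf x$. Add two modes $B$ and $B'$, and set

$$\mathcal H=\tfrac12a_A^\dagger J_0a_A-\tfrac\eta2\,q_B\,h(-q_A)+\tfrac\eta2\,p_B\,\tilde h(-\mathsf jp_A)-\tfrac12\,q_{B'}\,u(-q_A),$$

with $u$ still to be chosen. This Hamiltonian is separable. At a steady state,

$$p_B=\eta h(-q_A),\quad q_B=\eta\tilde h(-\mathsf jp_A),\quad p_{B'}=u(-q_A),\quad q_{B'}=0.$$

After substitution, the equation for $a_A$ is independent of $u$. It differs from the linear equation by $\eta^2$ times a function that is bounded with all its derivatives. For small $\eta$, the map $\Psi:\mathbf x\mapsto-q_A$ is therefore a diffeomorphism of $\mathbb R^{2n}$, with $\Psi={\rm id}+\mathcal O(\eta^2)$ in $C^2$. Choose

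$$u=\eta\,(h\circ\Psi^{-1}-h),$$

which is $\mathcal O(\eta^3)$ in $C^2$. Then $p_B+p_{B'}=\eta h(\mathbf x)$ exactly. A real rotation of the two modes by $\pi/4$ preserves separability and the defect, and produces a port with $\mathbf y=\eta h/\sqrt2$.

At the steady state, the $(A,B)$ block of $\mathcal H_1''-\mathcal H_2''$ is

$$\tfrac\eta2\,(\nabla h-\mathsf j\nabla\tilde h)(\mathbf x)+\mathcal O(\eta^3).$$

Apart from its transpose, all other blocks are $\mathcal O(\eta^2)$. By Eqs. (9)–(11), the defect is $\mathcal O(\eta^2)$ in the pluriharmonic case and $\mathcal O(\eta)$ in general.

Finally, on a fixed large ball, the vector field is an $\mathcal O(\eta)$ perturbation in $C^1$ of an affine field that contracts at rate $\frac12$. For small $\eta$, the ball is invariant and the flow contracts on it. Theorem A.1 therefore applies. Taking $\eta$ to be a small multiple of $\sqrt\delta$ or of $\delta$, respectively, completes the proof. ∎
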